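# A Short Proof of the Approximation Theorem for (P)ReLU MLP Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Kratsios, Sáez de Ocáriz Borde, Furuya and Law quantified the trade-off between the number and the size of the experts in a mixture of (P)ReLU multilayer perceptrons (MLPs). For an $\alpha$-Hölder target in $n$ variables, an expert with $\mathcal O(\max\{1,\varepsilon^{-r}\})$ parameters can be $\varepsilon$-accurate on a ball of radius of order $\varepsilon^{1/\alpha-2r/n}$. Their proof imports the optimal approximation theorem for deep ReLU networks, which contains almost all of the difficulty. We give a short proof that imports no result about neural networks. Each expert repeats two update rules: one loads a real number, and the other reads its digits while keeping a penalized running maximum. The input is never rounded to a fine grid, so there is no exceptional region to repair afterwards. The resulting depth and width are smaller than those originally stated.

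## 1 Introduction

A mixture of experts (MoE) sends each input to one of many small networks, and only that network has to be held in memory. Larger experts can serve larger regions, so fewer of them are needed. The main theorem of Kratsios et al. [KSFL24, Theorem 4.1] describes this exchange for (P)ReLU MLP experts through a parameter $r\in\mathbb R$.

For $r\le0$ and small $\varepsilon$, constant experts suffice. For $r>0$, an expert with about $\varepsilon^{-r}$ parameters must resolve about $\varepsilon^{-2r}$ cells. At $r=n/(2\alpha)$ this is Yarotsky's optimal rate for deep networks [Yar18], so every proof of the theorem has to establish that rate. The original proof quotes it from Shen, Yang and Zhang [SYZ22].

**Summary of Contributions.** We prove the theorem from first principles, for all $n,m,r,\alpha$ and $\varepsilon$, with the estimates in Table 1. The whole argument is in Appendix B.

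The simplification is to let the network examine candidate values one at a time. Each candidate comes with a non-negative penalty, and the candidate is accurate wherever its penalty vanishes. A running maximum then does three jobs that are usually done by separate constructions. It selects the relevant cell, it discards the meaningless values decoded between blocks, and it joins the local approximations.

*Table 1: Complexity of the mixture for an $\alpha$-Hölder map from the unit ball of $\mathbb R^n$ to $\mathbb R^m$. Implied constants do not depend on $\varepsilon$.*

| Quantity | Upper bound |
|---|---|
| Depth of each expert | $4m\,\varepsilon^{-r}$ |
| Width of each expert | $4n+m+5$ |
| Parameters of each expert | $\mathcal O(\max\{1,\varepsilon^{-r}\})$ |
| Number of experts, and of tree nodes | $\mathcal O(\max\{1,\varepsilon^{2r/n-1/\alpha}\}^n)$ |
| Height of the tree | $\mathcal O(\max\{1,(\frac{2r}{n}-\frac1\alpha)\log\varepsilon\})$ |

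The power $n$ in the fourth row is missing from the summary tables of [KSFL24]. Section 4.1 shows that it is necessary.

## 2 Related Work

**Optimal Rates for Deep ReLU Networks.** Yarotsky [Yar18] interpolates the target on a coarse triangulation and splits the residual into $3^n$ parts by a partition of unity. He then recovers a quantized fine interpolant of each part from one weight per patch. Shen, Yang and Zhang [SYZ22] combine step-function networks with a point-fitting network. This works outside a "trifling region", which is then repaired by the median construction of [LSYZ21]. Siegel [Sie23] uses sorting networks to obtain uniform estimates. Nagler [Nag26] recently simplified the standard components, while retaining localization, flattening of the grid, point fitting and median smoothing.

These works also prove things that we do not need, such as rates for all widths, higher smoothness or bounded weights. Smaller widths than ours are known too [Yar18, LC24].

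**Storing a Function in Digits.** Bit extraction is due to Bartlett, Maiorov and Meir [BMM98]. Reading a Cantor-type code with a clipped linear function appears in [SS95]. Tracking a Lipschitz function by steps of $\pm1$ goes back to Kolmogorov and Tikhomirov [KT59] and is used in the univariate proof in [DHP21, Section 8.7]. We take from [Yar18] the two scales, the use of one code per block, and the grouping of blocks into separated classes. Block codes are also read along a snake path in the looped networks of [Loop26, Appendix B.1].

**Maxima and Penalties.** Envelopes of cones are classical [McS34], and narrow networks can evaluate them by running maxima [HS17]. Huang, Pang and Ye [HPY26, Appendix B] use cones with quantized heights in a recurrent network, where the optimal exponent is half of the one needed here. Kohler and Langer [KL21] suppress unreliable outputs near cell boundaries by subtracting a large multiple of a checking network.

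We claim none of these devices individually. Our contribution is to combine them so that one penalized maximum replaces the interpolation, fine localization and boundary repair of the earlier proofs.

**Paper Overview.** Section 3 fixes the model and Section 4 states the theorem. Section 5 presents the two lemmas behind it, and a technical version for general compact sets. Appendix A compares constants, Appendix B contains the proofs, and Appendix C explains a hypothesis of the technical version. Statement numbers without a citation refer to the present paper.

## 3 Preliminaries

### 3.1 Notation

We write $t_+=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\overline B_n$ is the closed Euclidean unit ball. For compact $\mathcal K\subset\mathbb R^n$, $\operatorname{rad}(\mathcal K)$ is the least radius of a closed ball containing $\mathcal K$.

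### 3.2 Background

An MLP of *depth* $J$ is a composition of $J+1$ affine maps, with an activation applied to every coordinate between consecutive maps. Its *width* is the largest dimension of a layer. A PReLU activation is $t\mapsto t_+-\gamma(-t)_+$ with trainable $\gamma$. We only use $\gamma=0$, so our results hold for both ReLU and PReLU networks.

### 3.3 The Mixture Model

A mixture of MLPs consists of prototypes $v_1,\dots,v_L\in\mathbb R^n$ and experts $\hat f_{\theta_1},\dots,\hat f_{\theta_L}:\mathbb R^n\to\mathbb R^m$. The experts are MLPs with parameters $\theta_i\in\mathbb R^p$. The pairs $(v_i,\theta_i)$ are the leaves of a rooted tree, which is *$\nu$-ary* if each node has at most $\nu$ children. An input is processed by the expert of a nearest prototype.

## 4 Main Result

**Theorem 4.1 (Number of Experts Against Expert Size).** *Let $n,m\in\mathbb N_+$, $r\in\mathbb R$, $0<\alpha\le1$ and $\lambda>0$. Let $f:\overline B_n\to\mathbb R^m$ satisfy $\|f(x)-f(x')\|\le\lambda\|x-x'\|^\alpha$. For $\varepsilon>0$, put*
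$$
\delta=\tfrac12\big(131\lambda\sqrt{nm}\big)^{-1/\alpha}\,\varepsilon^{1/\alpha-2r/n}.
$$
*There are $p\in\mathbb N_+$ and a binary tree with leaves $(v_i,\theta_i)\in\overline B_n\times\mathbb R^p$, $1\le i\le L$, such that*
$$
\tfrac13\min\{1,\delta\}\ \le\ \max_{x\in\overline B_n}\min_{i}\|x-v_i\|\ <\ \delta, \tag{1}
$$
*and the ReLU experts satisfy*
$$
\|f(x)-\hat f_{\theta_i}(x)\|<\varepsilon\qquad\text{whenever }x\in\overline B_n\text{ and }\|x-v_i\|<\delta .
$$
*The experts and the tree obey the bounds of Table 1.*

In particular, the mixture approximates $f$ uniformly to within $\varepsilon$. The value of $\delta$, including the constant $131$, is the one chosen in the proof in [KSFL24].

### 4.1 Discussion

**The covering radius.** For $r\le n/(2\alpha)$, (1) gives the order $\Theta(\varepsilon^{1/\alpha-2r/n})$ as $\varepsilon\to0$, as stated in [KSFL24]. For larger $r$ that expression diverges, while a covering radius in $\overline B_n$ is at most $2$. The lower bound must then be truncated, as it is in (1).

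**The number of experts.** If $L$ balls of radius $R$ cover $\overline B_n$, then comparing volumes gives
$$
LR^n\ge1. \tag{2}
$$
The covering radius in the theorem therefore forces $L=\Omega(\varepsilon^{2r-n/\alpha})$, and our count has the best possible order. The entry $\varepsilon^{2r/n-1/\alpha}$ in [KSFL24, Table 1] has to be raised to the power $n$. The detailed estimate in that paper has order $\delta^{-\log_2C}$ for small $\delta$, where $C\ge2^n$ is the doubling number of the ball. Our bound implies it.

**The width.** The width $16\max\{n,3\}+m$ in [KSFL24] is drawn from [SYZ22, Theorem 1.1]. That theorem has the factor $16$ for integral norms, but $3^{n+3}$ for the uniform norm. Our construction shows that the stated width is nevertheless sufficient.

## 5 Overview of Derivation

### 5.1 Technical Definitions

A *modulus* is a non-decreasing $\omega:[0,\infty)\to[0,\infty)$ that is continuous at $0$ and has $\omega(0)=0$. A map $f$ *has modulus* $\omega$ if $\|f(x)-f(x')\|\le\omega(\|x-x'\|)$. The modulus is *subadditive* if $\omega(s+t)\le\omega(s)+\omega(t)$, and then $\omega(st)\le\lceil s\rceil\omega(t)$. Concave moduli, such as $\lambda t^\alpha$, are subadditive.

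The *doubling number* of $\mathcal K$ is the least $C$ such that every open ball of the metric space $\mathcal K$ is covered by $C$ open balls of half its radius.

Our experts are built from two piecewise linear maps. The first is the $\ell^1$-distance from $x\in\mathbb R^n$ to the cube $[0,t]^n$:
$$
D_t(x)=\sum_{i=1}^n\big((-x_i)_++(x_i-t)_+\big).
$$
The second is the map of the plane
$$
T(y,z)=\big(y+\chi(z),\ 3z-6\chi(z)\big),\qquad \chi(z)=(z+1)_+-(z-1)_+-1 .
$$
Note that $\chi(z)$ is the sign of $z$ when $|z|\ge1$.

### 5.2 Proof Sketch

Every sequence with increments of size at most $1$ is tracked by an orbit of $T$.

**Lemma 5.1 (One Number Stores a Walk).** *Let $u_1,\dots,u_N\in\mathbb R$ satisfy $|u_{j+1}-u_j|\le1$. There is $z\in\mathbb R$ such that, for every $j\le N$, the first coordinate of $T^{j-1}(u_1,z)$ is within $1$ of $u_j$.*

We apply this to the values of the target along a path through the cells of a block. One pass over the blocks loads the number $z$ of the block containing the input. One pass along the path then produces a candidate value for each cell of that block. The lengths of the two passes add, while the number of cells they serve is their product. This is why depth of order $k^n$ can handle order $k^{2n}$ cells.

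**Lemma 5.2 (One Expert).** *Let $k\in\mathbb N_+$ and $Q=[0,2k^2]^n$. Let $F:Q\to\mathbb R^m$ be continuous, with*
$$
\|F(x)-F(x')\|_\infty\le1\qquad\text{whenever }\|x-x'\|_\infty\le1 .
$$
*There is a ReLU MLP $G$ of depth $4m(2k)^n$ and width at most $4n+m+5$ such that $\|F(x)-G(x)\|_\infty<3$ for all $x\in Q$. Its architecture depends only on $k,n,m$.*

Placing a rescaled expert at each point of a $\delta$-net gives the general statement.

**Theorem 5.3 (Technical Version of Theorem 4.1).** *Let $\mathcal K\subset\mathbb R^n$ be non-empty and compact, with doubling number $C$. Let $f:\mathcal K\to\mathbb R^m$ have modulus $\omega$, and assume that $\omega$ is subadditive or that $\mathcal K$ is convex. Fix $r\in\mathbb R$, an integer $\nu\ge2$, and $\varepsilon,\rho>0$ with $27\sqrt{nm}\,\omega(\rho)\le\varepsilon$. Put*
$$
\delta=\tfrac12\,\varepsilon^{-2r/n}\rho .
$$
*There are $p\in\mathbb N_+$ and a $\nu$-ary tree of height $\lceil\log_\nu L\rceil$, with leaves $(v_i,\theta_i)\in\mathcal K\times\mathbb R^p$, $1\le i\le L$, such that:*

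1. *$\max_{x\in\mathcal K}\min_i\|x-v_i\|<\delta$.*
2. *$\|f(x)-\hat f_{\theta_i}(x)\|<\varepsilon$ whenever $x\in\mathcal K$ and $\|x-v_i\|<\delta$.*
3. *Each $\hat f_{\theta_i}$ is a ReLU MLP of depth at most $4m\varepsilon^{-r}$ and width at most $4n+m+5$.*
4. *$L\le(1+2\operatorname{rad}(\mathcal K)/\delta)^n$. Moreover, $L\le C^{1+\log_2(\operatorname{diam}(\mathcal K)/\delta)}$ if $\delta\le\operatorname{diam}(\mathcal K)$, and $L=1$ otherwise.*

The choice $\rho=\omega^{-1}(\varepsilon/(131\sqrt{nm}))$ gives the technical version [KSFL24, Theorem 5.3]. That statement does not mention subadditivity, although its proof extends $f$ to $\mathbb R^n$ with the same modulus. Appendix C shows that its explicit bounds are false if both $\mathcal K$ and $\omega$ are arbitrary.

## 6 Conclusion

The trade-off between the number and the size of the experts follows from a greedy walk stored in one number, a penalized maximum, and a $\delta$-net. Lemma 5.2 also gives, after rescaling, a short proof of Yarotsky's uniform rate $\mathcal O(J^{-2\alpha/n})$ for a single network of depth $J$ and fixed width, in every dimension.

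## Limitations

As in the original theorem, weights are unrestricted real numbers. Our codes have long ternary expansions, and our penalty constant is chosen by compactness. Also as in the original, the assertions about the tree concern only its size. We do not treat the VC-dimension bound [KSFL24, Theorem 4.2], which is independent of the approximation theorem.

## Appendix A: Detailed Rates

*Table 2: Explicit bounds in the technical version, for the same radius $\delta\le\operatorname{rad}(\mathcal K)$. Here $H=\lceil\log_\nu(C)\,(1+\log_2(\operatorname{diam}(\mathcal K)/\delta))\rceil$.*

| Quantity | [KSFL24] | Theorem 5.3 |
|---|---|---|
| Depth | $m(19+2n+11\lceil\varepsilon^{-r}\rceil)$ | $4m\varepsilon^{-r}$ |
| Width | $16\max\{n,3\}+m$ | $4n+m+5$ |
| Leaves | $\nu^H$ | $\min\{\nu^H,(1+2\operatorname{rad}(\mathcal K)/\delta)^n\}$ |
| Height | $H$ | $\lceil\log_\nu L\rceil\le H$ |
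| Nodes | $(\nu^{H+1}-1)/(\nu-1)$ | $(\nu^{H+1}-1)/(\nu-1)$ |

The tree bounds in the middle column are those of [KSFL24, Lemma B.1], where the denominator $\nu-1$ of the geometric sum is misprinted as $H-1$. We keep them in terms of $\delta$, because a factor $2$ is inverted when $\delta$ is substituted in Table 6 of that paper.

## Appendix B: Proofs

### B.1 Proof of Lemma 5.1

Put $y_1=u_1$ and $y_{j+1}=y_j+s_j$, where $s_j=1$ if $u_{j+1}\ge y_j$ and $s_j=-1$ otherwise. If $|u_j-y_j|\le1$, then $|u_{j+1}-y_j|\le2$, and the unit step towards $u_{j+1}$ gives $|u_{j+1}-y_{j+1}|\le1$. Hence $|u_j-y_j|\le1$ for all $j$.

Put $z_N=0$ and, going backwards, $z_j=2s_j+z_{j+1}/3$. By induction $|z_j|\le3$. For $j<N$ it follows that $s_jz_j\ge1$, so $\chi(z_j)=s_j$ and $T(y_j,z_j)=(y_{j+1},z_{j+1})$. Take $z=z_1$. $\square$

### B.2 Proof of Lemma 5.2

Assume $m=1$ until the last paragraph.

**Step 1 – The program.** Let $N=k^n$. List the points of $\{0,\dots,k-1\}^n$ as $q_1=0,q_2,\dots,q_N$, with consecutive points at distance $1$. Such a list exists by induction on $n$: traverse the $k$ slices alternately forwards and backwards.

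The cube $Q$ is the union of the *blocks* $b+[0,k]^n$ with $b\in k\{0,\dots,2k-1\}^n$. We name a block by its corner $b$. It is the union of the $N$ *cells* $b+q_j+[0,1]^n$. Its *colour* is $b/k$ reduced modulo $2$ in each coordinate. There are $2^n$ colours, with $N$ blocks of each.

For each block $b$, let $z_b$ be the number given by Lemma 5.1 for the sequence $u_j=F(b+q_j)$. For a constant $\Lambda>0$, let $G(x)$ be the final value of $g$ in the following program. Here $a\in\mathbb R^n$, and $g,w,y,z$ are scalars.

$$
\begin{array}{ll}
g\leftarrow\min_QF\\
\textbf{for each colour }c:\\
\quad (w,a,y,z)\leftarrow0\\
\quad\textbf{for each block }b\textbf{ of colour }c:\\
\qquad (w,a,y,z)\leftarrow(w,a,y,z)+\big(1-2D_k(x-b)\big)_+\,\big(1,\,b,\,F(b),\,z_b\big)&\text{(load)}\\
\quad\textbf{for }j=1,\dots,N:\\
\qquad g\leftarrow\max\big\{g,\ y-\Lambda\big(1-w+D_1(x-a-q_j)\big)\big\},\ \text{ then }\ (y,z)\leftarrow T(y,z)&\text{(walk)}
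\end{array}
$$

**Step 2 – The error.** Let $y_{c,j}(x)$ and $d_{c,j}(x)$ be the values of $y$ and of the penalty $1-w+D_1(x-a-q_j)$ when the maximum for colour $c$ and index $j$ is taken. Both are continuous in $x$, and neither depends on $\Lambda$. We have
$$
G=\max\Big\{\min_QF,\ \max_{c,j}\,(y_{c,j}-\Lambda d_{c,j})\Big\}.
$$

Distinct blocks of one colour are at $\ell^1$-distance at least $k\ge1$. So, for each colour, at most one of the coefficients $(1-2D_k(x-b))_+$ is non-zero. After loading we therefore have $w\le1$, with equality exactly when $x$ lies in a block $b$ of colour $c$. In that case the loaded values are $(a,y,z)=(b,F(b),z_b)$. Consequently $d_{c,j}\ge0$, and
$$
d_{c,j}(x)=0\iff x\in b+q_j+[0,1]^n\ \text{ for some block }b\text{ of colour }c .
$$
At such a point, Lemma 5.1 and the hypothesis on $F$ give
$$
|y_{c,j}(x)-F(x)|\le|y_{c,j}(x)-F(b+q_j)|+|F(b+q_j)-F(x)|\le2. \tag{3}
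$$
Every $x\in Q$ lies in a cell, so $G\ge F-2$ on $Q$, whatever the value of $\Lambda$.

For the upper bound, fix $(c,j)$ and consider the compact set $E=\{x\in Q:y_{c,j}(x)\ge F(x)+3\}$. By (3), $d_{c,j}$ has no zero on $E$, so it is bounded below there by a positive constant. Since $y_{c,j}-F$ is bounded, for all large $\Lambda$ we have
$$
y_{c,j}-\Lambda d_{c,j}<F+3
$$
on $E$. Outside $E$ this holds because $d_{c,j}\ge0$. There are finitely many pairs $(c,j)$, so one $\Lambda$ serves them all. With this $\Lambda$, we have $F-2\le G<F+3$ on $Q$.

**Step 3 – Counting layers.** The registers $x,a,w,y,z,g$ hold $2n+4$ real numbers. All their values are bounded for $x\in Q$. One neuron can therefore carry such a value $\xi$ through a layer, as $\xi=(\xi+B)_+-B$ with $B$ large.

Each load or walk instruction takes two hidden layers.

- The first layer carries the registers and computes the $2n$ ReLUs in $D_k(x-b)$ or $D_1(x-a-q_j)$. For a walk, it also computes the two ReLUs in $\chi(z)$.
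- The second layer carries the registers, with $(y,z)$ replaced by $T(y,z)$ for a walk, and computes one more ReLU. For a load this is $(1-2D_k(x-b))_+$. For a walk it is the increment $(y_{c,j}-\Lambda d_{c,j}-g)_+$ of $g$.

The updated registers are affine functions of the second layer, since $(1,b,F(b),z_b)$ is a constant vector. These affine maps and the initializations are absorbed into the next affine map of the network. There are $2^n\cdot2N$ load and walk instructions. The depth is thus $4(2k)^n$, and the width is at most $(2n+4)+(2n+2)=4n+6$.

For general $m$, run the programs for the $m$ coordinates one after another, each with its own register $g$. This multiplies the depth by $m$ and adds $m-1$ to the width. $\square$

### B.3 Proof of Theorem 5.3

**Step 1 – Prototypes and tree.** Let $\{v_1,\dots,v_L\}\subseteq\mathcal K$ be a smallest set satisfying assertion 1. Any maximal subset of $\mathcal K$ with mutual distances at least $\delta$ satisfies that assertion. The open balls of radius $\delta/2$ about its points are disjoint and lie in a ball of radius $\operatorname{rad}(\mathcal K)+\delta/2$. Comparing volumes gives the first bound in assertion 4.

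If $\delta>\operatorname{diam}(\mathcal K)$, one point suffices. Otherwise let $s=1+\lfloor\log_2(\operatorname{diam}(\mathcal K)/\delta)\rfloor$. Then $\mathcal K$ is itself an open ball of $\mathcal K$ of radius $2^s\delta$, and halving the radius $s$ times gives $L\le C^s$.

For the tree, keep $L$ leaves of the complete $\nu$-ary tree of height $\lceil\log_\nu L\rceil$, together with their ancestors.

**Step 2 – Extending the target.** If $\mathcal K$ is convex, replace $\omega$ by the least modulus of $f$, which is subadditive because segments in $\mathcal K$ can be subdivided. So we may assume that $\omega$ is subadditive. Extend each coordinate of $f$ to $\mathbb R^n$ by McShane's formula [McS34]:
$$
\tilde f_l(x)=\inf_{v\in\mathcal K}\big(f_l(v)+\omega(\|x-v\|)\big).
$$
This agrees with $f_l$ on $\mathcal K$, because $f_l$ has modulus $\omega$. It has modulus $\omega$ on $\mathbb R^n$, because $\omega(\|x-v\|)\le\omega(\|x'-v\|)+\omega(\|x-x'\|)$.

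**Step 3 – The experts.** Put $t=\varepsilon^{-r/n}$, so that $\delta=t^2\rho/2$. If $t<2$, then $\delta<2\rho$. The constant experts $\hat f_{\theta_i}=f(v_i)$, of depth $0$, then have error at most $2\omega(\rho)<\varepsilon$ in assertion 2.

If $t\ge2$, put
$$
k=\lfloor t/2\rfloor\ge t/4,\qquad h=\delta/k^2\le8\rho,\qquad \eta=\varepsilon/(3\sqrt m).
$$
The affine map $A_i(\xi)=v_i-(\delta,\dots,\delta)+h\xi$ sends $[0,2k^2]^n$ onto $v_i+[-\delta,\delta]^n$. If $\|\xi-\xi'\|_\infty\le1$, then
$$
\|\tilde f(A_i\xi)-\tilde f(A_i\xi')\|_\infty\le\omega(8\sqrt n\,\rho)\le9\sqrt n\,\omega(\rho)\le\eta .
$$
Lemma 5.2 therefore applies to $F=\eta^{-1}\tilde f\circ A_i$ and gives a network $G_i$. Set $\hat f_{\theta_i}=\eta\,G_i\circ A_i^{-1}$. On $v_i+[-\delta,\delta]^n$, its Euclidean distance from $\tilde f$ is less than $3\eta\sqrt m=\varepsilon$. All the experts share one architecture, of depth $4m(2k)^n\le4mt^n=4m\varepsilon^{-r}$ and width at most $4n+m+5$. $\square$

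### B.4 Proof of Theorem 4.1

Apply Theorem 5.3 with $\mathcal K=\overline B_n$, $\nu=2$, $\omega(t)=\lambda t^\alpha$ and $\rho=(\varepsilon/(131\lambda\sqrt{nm}))^{1/\alpha}$. This gives the stated $\delta$, the accuracy, depth and width of the experts, and the upper bound in (1). It also gives
$$
L\le(1+2/\delta)^n\le\big(3/\min\{1,\delta\}\big)^n .
$$
Together with (2), this yields the lower bound in (1). The tree has height $\lceil\log_2L\rceil$ and fewer than $4L$ nodes. An MLP of depth $J$ and width $W$ has $\mathcal O((J+1)W^2)$ parameters. These are the remaining entries of Table 1. $\square$

## Appendix C: Why the Modulus Must Be Restricted

This appendix is not used in the proofs above, and the issue does not arise in Theorem 4.1. We show that the technical version, even with the larger depth and width of [KSFL24] in Table 2, fails for arbitrary moduli on arbitrary compact sets.

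Fix $n$, and take $m=1$ and $r=n/2$. For a large integer $M$, let
$$
\mathcal K=\{0,2,\dots,2(M-1)\}^n,\qquad \varepsilon=1/(4M\sqrt n).
$$
Distinct points of $\mathcal K$ are at distance at least $2$. So every $f:\mathcal K\to\mathbb R$ has a continuous, strictly increasing modulus with $\omega(1)=\varepsilon/(131\sqrt n)$. The corresponding radius is $\delta=1/(2\varepsilon)>\operatorname{diam}(\mathcal K)$. A single expert, with $p=\mathcal O(M^{n/2})$ parameters, would then have to approximate $f$ to within $\varepsilon$ on all of $\mathcal K$.

Let $S\subseteq\mathbb R^{M^n}$ be the set of restrictions to $\mathcal K$ of PReLU networks with the permitted depth and width. It is invariant under multiplication by scalars. If every vector were within $\varepsilon$ of $S$ in the maximum norm, $S$ would therefore be dense.

However, $S$ is a finite union of images of spaces of dimension $\mathcal O(M^{n/2})$ under semialgebraic maps. Neither taking a semialgebraic image nor taking the closure increases the dimension of a semialgebraic set [BCR98, Section 2.8]. Hence $S$ is not dense in $\mathbb R^{M^n}$ once $M$ is large.

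## References

[BCR98] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[BMM98] P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[DHP21] R. DeVore, B. Hanin and G. Petrova. Neural network approximation. *Acta Numerica* 30, 2021.

[HPY26] L. Huang, L. Pang and C. Ye. Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.

[HS17] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

[KL21] M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics* 49, 2021.

[KSFL24] A. Kratsios, H. Sáez de Ocáriz Borde, T. Furuya and M. T. Law. Approximation rates and VC-dimension bounds for (P)ReLU MLP mixture of experts. arXiv:2402.03460, 2024.

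[KT59] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14, 1959.

[LC24] C. Liu and M. Chen. ReLU network with width $d+\mathcal O(1)$ can achieve optimal approximation rate. *ICML*, PMLR 235, 2024.

[Loop26] *How much can loops replace parameters? Sharp parameter-computation frontiers for looped neural networks.* arXiv:2612.29078, 2026.

[LSYZ21] J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis* 53, 2021.

[McS34] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society* 40, 1934.

[Nag26] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

[Sie23] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *Journal of Machine Learning Research* 24(357), 2023.

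[SS95] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences* 50, 1995.

[SYZ22] Z. Shen, H. Yang and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *Journal de Mathématiques Pures et Appliquées* 157, 2022.

[Yar18] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, PMLR 75, 2018.
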